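\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\begin{center}
{\Large\bf Perfect Equilibria in Large Quantum Minority Games\\[3pt] with a Tailored Entangling Gate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent{\bf\boldmath
Benjamin and Hayden found a coherent equilibrium of the four-player quantum Minority Game that is both optimal and fair. Its known extensions to more players fall short of optimal and give no advantage when their number is odd. Here we obtain an exactly optimal and fair coherent equilibrium for every sufficiently large number $N$ of players, odd or even ($N\ge10^5$ suffices). We keep one qubit per player, unrestricted quantum strategies and the embedding of the classical game, but use a different entangling gate, which need not treat the players symmetrically. The equilibrium is strict, and no coalition of up to $N/14$ players can raise its total payoff by any joint quantum operation. For $N\ge5$ we also prove that the original gate allows no optimal and fair play, and that optimal play recommended by a classical mediator can always be exploited by a coalition of at most four.}
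\bigskip

Game theory asks which forms of cooperation self-interested agents can sustain. The answer changes when their decisions are carried by quantum systems \cite{Meyer,EWL}. Benjamin and Hayden \cite{BH} showed that with more than two players, unitary moves on an entangled state can be stable against every operation that quantum mechanics allows. Their leading example was the four-player Minority Game, which quantum players can play perfectly. In a different game they showed that entanglement can do the work of a contract. We will see that in large Minority Games both effects can be had together, and that the contract can bind a coalition containing a fixed fraction of the players.

In the protocol of Refs.~\cite{EWL,BH}, a referee applies a unitary gate $\hat J$ to $\ket{0\cdots0}$ and hands one qubit to each of $N$ players. They act on their qubits and return them. The referee applies $\hat J^\dagger$, measures in the computational basis, and pays according to the classical table. The strategy space $S_{TCP}$ consists of all trace-preserving, completely positive maps on a qubit. A profile of unitary strategies is called {\em pure}, or {\em coherent}. A Nash equilibrium is {\em strict} if every unilateral change to another map lowers the deviator's expected payoff. Adapting a term from Ref.~\cite{ADGH}, we call a profile {\em $t$-resilient} if no coalition of at most $t$ players can increase the sum of its expected payoffs by pooling its qubits and applying any trace-preserving, completely positive map to them. This covers coalitions that communicate, share further entanglement and make side payments.

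The classical moves are the identity and the flip $\sigma_x$. To embed the classical game, Ref.~\cite{BH} requires $\hat J$ to commute with every product of these moves. We call such a gate {\em admissible}. That paper then narrows the choice to the gate $\hat J_{\rm GHZ}=(I^{\otimes N}+i\sigma_x^{\otimes N})/\sqrt2$, which prepares a GHZ state. We retain admissibility and drop this further restriction.

In the Minority Game \cite{CZ}, an outcome $s\in\mathbb F_2^N$ pays player $j$ the amount $w_j(s)=1$ if fewer than $N/2$ players hold her bit value, and $w_j(s)=0$ otherwise. Put
\[
k=\lfloor (N-1)/2\rfloor,\qquad r=N-2k\in\{1,2\}.
\]
At most $k$ players win, and we call a string {\em optimal} if exactly $k$ do, that is, if its weight is $k$ or $k+r$. Play is {\em perfect} if every player has expected payoff $k/N$. The outcome is then always optimal, and the reward is fairly shared.

The equilibrium of Ref.~\cite{BH} is perfect for $N=4$, although it is not strict \cite{FH}. With the same gate, Chen {\it et al.} \cite{Chen,FH} found pure equilibria for all even $N$, paying
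\begin{equation}\label{wbar}
\bar w=\frac12\left[1-4^{-k}\binom{2k}{k}\right].
\end{equation}
For odd $N$ they found no advantage over tossing fair coins, which also pays $\bar w$. At this payoff the expected number of winners is short of $k$ by order $\sqrt N$. If one abandons the embedding of the classical game, perfect play is easy: the referee can hand out a W or Dicke state \cite{FG}, or a classical mixture \cite{Mark}. However, the required Dicke states cannot reproduce the classical game \cite{OSI}. Coalitions were studied in Ref.~\cite{FG}, which computes what they can gain from private entanglement or communication.

We first check that {\em with the gate $\hat J_{\rm GHZ}$ and $N\ge5$, no profile from $S_{TCP}$ is perfect}, whether or not it is an equilibrium. As observed in Ref.~\cite{BH}, the final gate can be omitted, because it only mixes complementary strings. Player $j$'s map and the measurement together form a POVM $\{E_j^0,E_j^1\}$, so
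\[
\Pr(s)=\frac12\prod_j\bra0E_j^{s_j}\ket0+\frac12\prod_j\bra1E_j^{s_j}\ket1+(-1)^{|s|}\kappa,
\qquad \kappa={\rm Re}\Big(i\prod_j\bra0E_j^0\ket1\Big).
\]
If $\kappa\ne0$, positivity makes every diagonal entry of every POVM element nonzero. Summing over the last bit removes $\kappa$, so the first $N-1$ bits can all be zero. This leaves at most one winner, whereas $k\ge2$. Perfect play is therefore an equal mixture of two product distributions on optimal strings.

For even $N$ both distributions must be deterministic. The payoffs are then multiples of $1/2$, which $k/N$ is not. For odd $N$ each distribution fixes $k$ zeros and $k$ ones. It thus pays some amount $\alpha$ to $k$ players, $1-\alpha$ to another $k$, and nothing to the remaining player. A player who gets nothing from the first distribution must get $2k/N$ from the second. Hence at least $k\ge2$ players get $2k/N$ from the second, and they all get nothing from the first. This forces $\alpha\in\{0,1\}$ in the first. Some player then has overall payoff at least $1/2>k/N$, a contradiction.

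Other admissible gates behave very differently.

\medskip
\noindent{\bf Theorem.} {\em For every $N\ge10^5$ there is an admissible gate $\hat J$ with the following properties. Let all the players apply $\sigma_z$, except that when $N$ is even the last two apply the identity. This pure profile is perfect, is a strict Nash equilibrium in $S_{TCP}$, and is $t$-resilient for $t=\lfloor N/14\rfloor$. Any $t$ qubits of $\hat J\ket{0\cdots0}$ are maximally mixed, and $\hat J$ can be built, using ancillas, from polynomially many one- and two-qubit gates.}
\medskip

For the proof we identify sets of players with strings, and write $X^u$ and $Z^u$ for $\sigma_x$ and $\sigma_z$ applied to the set $u$. We represent $\ket s$ by the function $\chi_s(x)=(-1)^{s\cdot x}$ on $\mathbb F_2^N$, with the inner product given by averaging over $x$. Then $X^u$ multiplies by $\chi_u$, and $Z^v$ translates $x$ by $v$. The admissible gates are exactly the multiplications by functions $f$ of modulus one (compare Ref.~\cite{OSI}). The {\em support} of a state or function will always mean the set of strings $s$ in its expansion in the $\chi_s$.

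Let $D$ be the set of players who apply $\sigma_z$. The final state is $g(x)=\overline{f(x)}f(x+D)$, so it must satisfy
\begin{equation}\label{flat}
|g(x)|=1,\qquad g(x+D)=\overline{g(x)}.
\end{equation}
Steps 1--5 construct such a $g$ that gives perfect play and that no small coalition can exploit by flipping bits. The remaining steps choose $f$ so that no other deviation pays. We use Hoeffding's inequality in the form stated in Ref.~\cite{Hoeff}.

\begin{enumerate}
\item {\em The outcomes.} Divide the first $2k$ players into pairs numbered $1,\dots,k$. For odd $N$ this leaves a {\em single} player. For even $N$ it leaves a {\em spare pair}, which also counts as a pair below. A pair is {\em split} if it reads $01$ or $10$.

A string has {\em pattern} $0$ if all numbered pairs are split and the last $r$ bits are zero. It has pattern $p\ge1$ if pair $p$ reads $11$, all other pairs are split, and the single player (if any) reads $0$. These strings have weights $k$ and $k+r$ respectively, so they are optimal. A split pair contains one winner and an unsplit pair none. The single player wins exactly when $p\ge1$. Modulo 2, $s\cdot D$ equals $k$ for pattern $0$ and $k+1$ for the other patterns.

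The {\em mirror image} $s^*$ is obtained by exchanging the two bits of every pair. Let $\nu$ be the distribution that gives each pattern $p\ge1$ probability $r/N$, gives pattern $0$ the remainder, and is uniform within each pattern. Every pair, including the spare pair, is then unsplit with probability $r/N$, and the single player wins with probability $k/N$. Since $(1-r/N)/2=k/N$, any mirror-invariant distribution with these pattern probabilities is perfect.

\item {\em A partition into cells.} Put $n=\lfloor k/4\rfloor$, $m=\lceil\log_2N\rceil$ and $M=2^{3m}$, so that $N^3\le M<8N^3$. There is a binary linear code of length $n$ and dimension $m$ that contains the all-ones word and has minimum weight at least $n/3$. Indeed, adjoining $m-1$ random generators to the all-ones word fails with probability at most $2^me^{-n/18}<1$.

Choose disjoint sets of players $G_1,\dots,G_4$, each consisting of $n$ numbered pairs. Writing each code bit on both members of a pair gives a subspace $K_h$ of strings inside $G_h$. It contains $G_h$, and its nonzero words have weight at least $2n/3>t$. Let $K^h$ be the direct sum of the three subspaces other than $K_h$, so $|K^h|=M$.

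The sixteen values of $(x\cdot G_1,\dots,x\cdot G_4)$ are partitioned by the following eight edges of the four-cube \cite{subcube}, where a star denotes a free bit:
\[
{*}010,\quad {*}011,\quad 1{*}00,\quad 1{*}01,\quad 01{*}0,\quad 01{*}1,\quad 000{*},\quad 111{*}.
\]
The preimage of an edge with its star in place $h$ is a union of $M/8$ cosets of $(K^h)^\perp$, which we call {\em cells of type $h$}. Thus $\mathbb F_2^N$ is partitioned into $M$ cells, $M/4$ of each type. The indicator of a cell of type $h$ has the form $M^{-1}\sum_{u\in K^h}\pm\chi_u$. Each cell is invariant under translation by $D$, because every word of $K^h$ is a union of numbered pairs.

\item {\em The state.} Group the cells into $M/2$ {\em couples}, each made of two cells of one type. Assign $\ell=\lfloor M/(2k)\rfloor$ couples to each numbered pair, using couples of type $h$ for the pairs inside $G_h$. This is possible because $n\ell\le M/8$ and $k\ell\le M/2$. Since $2\ell/M\ge1/k-2/M\ge1/(k+1)\ge r/N$, we can choose $\theta$ with
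\[
\frac{2\ell}{M}\sin^2\theta=\frac rN .
\]
For each couple draw a uniformly random string $s$ of pattern $0$. If the couple is assigned to pair $p$, also draw a uniformly random $s'$ of pattern $p$. All draws are independent. On the first cell of the couple set
\[
g=i^k(\cos\theta\,\chi_s+i\sin\theta\,\chi_{s'}),
\]
or $g=i^k\chi_s$ if the couple is unassigned. On the second cell use the mirror images of $s$ and $s'$. Equation (\ref{flat}) follows from the parities in Step 1 and the invariance of the cells.

\item {\em The play is perfect.} The state $g$ is a sum of at most $2M$ {\em terms}, each a coefficient times a cell indicator times a character $\chi_s$. A term of type $h$ is spread evenly over $s+K^h$. All these strings have the pattern of $s$, because $K^h$ flips whole pairs and avoids the unsplit one. Altogether the terms contain at most $2M^2<128N^6$ strings, counted with multiplicity.

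Any two of these strings are likely to differ in more than $t$ places. Within one term this is certain, by the choice of code. A term and its mirror image in the same couple differ in at least $2(n-1)>t$ places of $G_h$. Any other two terms come from independent draws. Two strings from such terms have at least $k-2$ split pairs in common, and disagree on each independently with probability $1/2$. Their distance is therefore at least $(k-2)/2>t$, except with probability $e^{-(k-2)/8}$. A union bound shows that, with probability greater than $1/2$,
\begin{equation}\label{dist}
\text{all these strings are at mutual distance greater than }t .
\end{equation}

Let $\mu$ be the distribution that selects a term with probability $|{\rm coefficient}|^2/M$ and then selects one of its strings uniformly. When (\ref{dist}) holds the terms do not interfere, so measuring $g$ yields $\mu$. By construction $\mu$ is mirror invariant and has the pattern probabilities of $\nu$. Hence it is perfect.

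\item {\em Flips do not pay.} We show that the draws can be fixed so that (\ref{dist}) holds and
\begin{equation}\label{flip}
\sum_{j\in C}\E_\mu\, w_j(s+u)\le |C|\frac kN\qquad\text{whenever }u\subseteq C,\ |C|\le t .
\end{equation}
For an optimal string put $\epsilon_j=1-2w_j(s)$, $a=\sum_{j\in u}\epsilon_j$ and $a'=\sum_{j\in C\setminus u}\epsilon_j$. After the flips, the former majority value leads by $r-2a$. If $a\le0$, only the flipped players change status, and the coalition gains $a$. If $r-2a<0$, only the unflipped players change status, and it gains $a'$. The remaining case is a tie, in which it loses all its winners and so gains at most $a'$. The gain is thus at most
\[
\Delta=a\,{\bf 1}_{a\le0}+a'\,{\bf 1}_{a\ge1}.
\]

Suppose first that $u$ is a union of pairs. Then $a=2$ if $u$ contains an unsplit pair, and $a=0$ otherwise. On the mirror-invariant event $a=2$, a paired player outside $u$ has $\epsilon_j$ of mean zero, and the single player has $\epsilon_j=-1$. So $\E_\mu\Delta\le0$ whatever the draws.

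For any other $u$ we first average over $\nu$. For each $j\notin u$ we have $\E_\nu[\epsilon_j{\bf 1}_{a\ge1}]\le r/N$, for the following reasons. If $j$ is paired, her pair is unsplit with probability $r/N$. Given a pattern in which it is split, $a$ is either independent of $\epsilon_j$, or is $-\epsilon_j$ plus something independent of $\epsilon_j$; such patterns contribute at most zero. If $j$ is the single player, then $\Pr(a\ge1)$ is at least as large in each pattern $p\ge1$ as in pattern $0$, since pattern $p$ replaces a split pair by two losers. The expectation is then at most $(k+1)/N-k/N=r/N$.

Next, $\E_\nu a=|u|r/N$. With probability at least $1-|u|r/N$, the pattern puts no member of $u$ in an unsplit pair. Given such a pattern, $a$ is the sum of an independent fair sign for each pair meeting $u$ in exactly one player, and a fixed sign if $u$ contains the single player. This sum is nonempty, so its mean modulus is at least $1$. Hence
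\[
\E_\nu[a\,{\bf 1}_{a\le0}]=\tfrac12\big(\E_\nu a-\E_\nu|a|\big)\le\frac{|u|r}{N}-\frac12,
\qquad
\E_\nu\Delta\le\frac{|C|r}{N}-\frac12<-\frac13 .
\]

As a function of the draws, $\E_\mu\Delta$ is an average of $M/2$ independent variables in $[-t,t]$, one per couple, and has expectation $\E_\nu\Delta$. It is positive with probability at most $e^{-M/(36t^2)}\le e^{-5N}$. There are at most $3^N$ choices of $(C,u)$, so we can fix draws satisfying both (\ref{dist}) and (\ref{flip}).
\end{enumerate}

The state $g$ determines $f$ only up to a phase factor invariant under translation by $D$. We use this freedom to scramble the outcome of any deviation involving $\sigma_z$. One ingredient is borrowed from codeword stabilized codes \cite{CWS}: a random quadratic phase converts different Pauli errors into distinguishable patterns of flips. This prevents interference between deviations, but fixed flips could still benefit a coalition. A second, non-quadratic phase spreads them out.

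\begin{enumerate}
\setcounter{enumi}{5}
\item {\em Random outcomes pay badly.} If $s$ is uniform subject to a prescribed value of $s\cdot D$, then $\E w_j(s)\le\bar w$ for every $j$. For odd $N$, complementation changes $s\cdot D$ and preserves $w_j$, so the constraint can be dropped. Player $j$ then wins exactly when a strict majority of the other $2k$ players oppose her, which has probability $\bar w$. For even $N$, set aside a member of $D$ other than $j$. The other $N-1$ bits are independent and fair, and $j$ wins only if a strict majority of the remaining $2k$ players oppose her. The standard bound $4^{-k}\binom{2k}k\ge1/(2\sqrt k)$ gives
\begin{equation}\label{gap}
\frac kN-\bar w\ge\frac1{3\sqrt N}-\frac1N .
\end{equation}

\item {\em A scrambling phase.} Let $d=\lfloor N/2\rfloor$, let $\mathcal F$ be the field with $2^d$ elements, and let $\Tr:\mathcal F\to\{0,1\}$ be its trace. Define $\eta$, $c_y$ and $q_y$ by
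\[
\eta(z)=i^{\Tr z^3}(-1)^{\Tr z^7},\qquad
\overline{\eta(z)}\,\eta(z+y)=\sum_{\beta\in\mathcal F}c_y(\beta)(-1)^{\Tr\beta z},\qquad q_y=|c_y|^2 .
\]
By Parseval's identity $q_y$ is a probability distribution. We claim that if $y^4\ne y$, then
\begin{equation}\label{eta}
q_y(\beta)\le64\cdot2^{-d}\ \text{ for all }\beta,\qquad \sum_\beta q_y(\beta)(-1)^{\Tr\beta y}=0 .
\end{equation}

For a bit $b$ we have $i^b=\frac{1+i}2+\frac{1-i}2(-1)^b$. So $\overline{\eta(z)}\eta(z+y)$ is a combination of four functions $(-1)^{\Tr R(z)}$ with coefficients of modulus $1/2$, where $R(z)=yz^6+y^2z^5+{}$terms of lower degree. Since $\Tr(yz^6)=\Tr(\sqrt y\,z^3)$, each $R$ can be replaced by a polynomial of degree five. The Weil bound \cite{Weil} gives $|c_y(\beta)|\le8\cdot2^{-d/2}$, which is the first claim.

The sum in (\ref{eta}) is the autocorrelation of $\overline{\eta(z)}\eta(z+y)$ at shift $y$. This equals
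\[
\E_z\,\eta(z)^2\,\overline{\eta(z+y)}^{\,2}=\E_z(-1)^{\Tr(z^3+(z+y)^3)}=\pm\E_z(-1)^{\Tr((y+y^4)z^2)}=0 .
\]

\item {\em The gate.} Let $f_0(x)=1$ if $x_1=0$, and $f_0(x)=\overline{g(x)}$ if $x_1=1$. Its support has at most $2+256N^6\le N^7$ strings. Let $B$ be the set of sums of two of them, so $|B|\le N^{14}$. Each function $g_v(x)=\overline{f_0(x)}f_0(x+D+v)$ is supported in $B$. Since player 1 belongs to $D$, Eq.~(\ref{flat}) gives $g_0=g$.

Choose a uniformly random $\mathbb F_2$-linear map $L:\mathbb F_2^N\to\mathcal F$ with $LD=0$. Independently choose a uniformly random quadratic form $Q$ on $\mathbb F_2^N/\{0,D\}$. Let $\hat J$ be multiplication by
\[
f(x)=f_0(x)\,\eta(Lx)\,(-1)^{Q(x)} .
\]
This gate is admissible. The last two factors are invariant under translation by $D$, so the prescribed profile produces $g$ and is perfect.

Define strings $\gamma_v$ and $\lambda_\beta$ by $Q(x+v)+Q(x)=Q(v)+\gamma_v\cdot x$ and $\lambda_\beta\cdot x=\Tr(\beta Lx)$. They depend linearly on $v$ and $\beta$ respectively. If $X^uZ^v$ is applied after the prescribed moves, the final state becomes
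\begin{equation}\label{dev}
\hat J^\dagger X^uZ^vZ^D\hat J\ket{0\cdots0}=(-1)^{Q(v)}\sum_\beta c_{Lv}(\beta)\,X^{u+\gamma_v+\lambda_\beta}g_v .
\end{equation}

\item {\em Choosing $L$ and $Q$.} Call $(u,v)$ {\em small} if $|u\cup v|\le t$. With $H$ the binary entropy, the number $P$ of small $(u,v)$ is at most $3^{N/14}2^{H(1/14)N}\le2^{0.485N}$. We claim that $L$ and $Q$ can be fixed so that the following hold for every small $(u,v)$:
\begin{itemize}
\item[(A)] $\lambda_\beta\notin u+B+B$ for all $\beta\ne0$;
\item[(B)] if $v\ne0$, then $\gamma_v\notin u+\lambda_\beta+B+B$ for all $\beta$;
\item[(C)] if $v\ne0$, then $\sum_\beta q_{Lv}(\beta)\,w_j(s+\lambda_\beta)<k/N$ for all $s\in u+\gamma_v+B$ and all $j$.
\end{itemize}

For $\beta\ne0$, the string $\lambda_\beta$ is uniform among the $2^{N-1}$ strings orthogonal to $D$. A nonzero $v$ here differs from $D$, as $|D|>t$. The polar form of $Q$ is a uniformly random alternating form on the quotient, so $\gamma_v$ is uniform among the $2^{N-2}$ strings orthogonal to $D$ and $v$, and is independent of $L$. Hence (A) or (B) fails with probability at most $6PN^{28}2^{d-N}$.

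For (C), note that $y=Lv$ is uniform in $\mathcal F$, so $y^4=y$ with probability at most $4\cdot2^{-d}$. Condition on $Q$ and on a value of $y$ with $y^4\ne y$. Complete $D,v$ to a basis; $L$ takes independent uniform values on the other basis vectors. Distinct nonzero $\beta,\beta'$ give linearly independent functionals $\Tr(\beta\,\cdot)$ and $\Tr(\beta'\,\cdot)$. The strings $\lambda_\beta$ with $\beta\neq0$ are therefore pairwise independent, and $\lambda_\beta$ is uniform subject to $\lambda_\beta\cdot D=0$ and $\lambda_\beta\cdot v=\Tr\beta y$.

By (\ref{eta}), the two values of $\Tr\beta y$ have equal weight under $q_y$. Step 6 then shows that the sum in (C) has mean at most $\bar w+q_y(0)\le\bar w+64\cdot2^{-d}$. By (\ref{gap}) this is at least $1/(4\sqrt N)$ below $k/N$. The variance is at most $\frac14\sum_\beta q_y(\beta)^2\le16\cdot2^{-d}$. Chebyshev's inequality bounds the failure probability for each $(u,v,s,j)$ by $256N2^{-d}$.

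The total failure probability is thus at most
\[
P\left[6N^{28}2^{d-N}+(4+256N^{16})2^{-d}\right]\le7N^{28}2^{-0.015N}<1
\]
for $N\ge10^5$. Fix $L$ and $Q$ satisfying (A)--(C).

\item {\em No coalition gains.} Let $C$ be a coalition with $|C|\le t$. The prescribed moves are unitary, so any strategy of $C$ can be written as those moves followed by a trace-preserving, completely positive map. Expand one of the Kraus operators of this map as $\sum_{u,v\subseteq C}\alpha_{uv}X^uZ^v$. By (\ref{dev}), the corresponding unnormalized final state is $\phi=\sum_{v\subseteq C}\phi_v$, where
\[
\phi_v=\sum_\beta c_{Lv}(\beta)X^{\lambda_\beta}\xi_v,\qquad
\xi_v=(-1)^{Q(v)}\sum_{u\subseteq C}\alpha_{uv}X^{u+\gamma_v}g_v .
\]
The vectors $\phi_v$ have disjoint supports. A string common to $\phi_v$ and $\phi_{v'}$ would give $\gamma_{v+v'}\in u+u'+\lambda_{\beta+\beta'}+B+B$ with $u,u'\subseteq C$, contrary to (B). Payoffs and squared norms therefore add over $v$.

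For $v=0$ we have $\phi_0=\sum_u\alpha_{u0}X^ug$. These summands have disjoint supports by (\ref{dist}). By (\ref{flip}), $\phi_0$ contributes at most $|C|(k/N)\|\phi_0\|^2$ to the coalition's payoff.

For $v\ne0$ the vectors $X^{\lambda_\beta}\xi_v$ have disjoint supports by (A). Thus $\|\phi_v\|=\|\xi_v\|$, and by (C) the contribution of $\phi_v$ to player $j$'s payoff is
\begin{equation}\label{loss}
\sum_s|\langle s|\xi_v\rangle|^2\sum_\beta q_{Lv}(\beta)\,w_j(s+\lambda_\beta)\le\frac kN\|\phi_v\|^2,
\end{equation}
with equality only if $\xi_v=0$. Summed over the Kraus operators, the values $\|\phi\|^2$ total one. {\em The coalition therefore receives at most $|C|k/N$, which is what it receives by following the profile.}

\item {\em The remaining claims.} Take $C=\{j\}$. A player who alone flips her bit in an optimal string joins at least $k$ others, and so loses. Equality in Step 10 therefore requires the coefficient of $\sigma_x$ to vanish in every Kraus operator. By (\ref{loss}) it also requires $\xi_{\{j\}}=0$. Since $g_{\{j\}}$ has modulus one everywhere, the coefficients of $\sigma_z$ and $\sigma_x\sigma_z$ vanish too. The extra map is then the identity, so the equilibrium is strict.

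The disjointness of supports in Step 10 shows that (\ref{dev}) is orthogonal to $g$ for every small $(u,v)\ne(0,0)$. Every nontrivial Pauli operator on at most $t$ qubits thus has expectation zero in $Z^D\hat J\ket{0\cdots0}$, and hence in $\hat J\ket{0\cdots0}$. So any $t$ qubits are maximally mixed.

Finally, $f(x)$ is a power of $i$ times one of $1,e^{i\theta},e^{-i\theta}$. Both factors can be computed from $x$ by a classical circuit of polynomial size, using parities, field arithmetic and a table of the $M<8N^3$ cells. To implement $\hat J$, apply a Hadamard gate to each qubit, compute these data reversibly, apply the phase, uncompute, and apply the Hadamard gates again. This completes the proof.
\end{enumerate}

The four-player equilibrium can be imitated by a classical mediator who privately recommends a move to each player \cite{BH,Mark}. A gap between quantum and classical advice has been obtained for a variant of the game in which the players receive questions \cite{HFM}. Our equilibrium shows a gap with the original payoff table, because {\em for $N\ge5$, whatever distribution on optimal strings a mediator uses, some coalition of $2r\le4$ players can strictly increase the expected payoff of each of its members}.

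To see this, let a set $C$ of $2r$ players compare their recommendations. If these all agree, a uniformly random half of $C$ disobeys; otherwise all obey. When the recommendations agree, exactly $r$ members end up winning, whether $C$ was assigned to the majority or to the minority. Each member therefore gains $\frac12[\Pr(C\subseteq\text{losers})-\Pr(C\subseteq\text{winners})]$. The average of this gain over all such $C$ is
\[
\frac12\left[\binom{k+r}{2r}-\binom{k}{2r}\right]\Big/\binom{N}{2r}>0,
\]
so some $C$ profits.

The theorem has limits. We have not optimized the constants $10^5$ and $1/14$, and we do not settle the existence of perfect coherent equilibria for $5\le N<10^5$. The gate is obtained by a probabilistic argument and is built on a labelling of the players; whether a permutation-invariant gate can do as well is left open. For odd $N$ everyone makes the same move, but for even $N$ two players differ. Some such exception is needed when $N$ is even and not a power of two. If everyone applied $\sigma_z$ and play were perfect, all strings in the support of $g$ would have the parity of $k$. Equation (\ref{flat}) would then give $\overline g=(-1)^kg$, so $g$ would take only the values $\pm1$ or only $\pm i$. All payoffs would be dyadic rationals, and $k/N=1/2-1/N$ is not one.

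In summary, perfect coherent play in the Minority Game is not peculiar to four players. It is impossible beyond four with the GHZ gate, but a suitable admissible gate restores it for every $N\ge10^5$. The resulting equilibrium is strict and withstands coalitions of up to $N/14$ players, whereas optimal classical recommendations are always vulnerable to a coalition of at most four.

\end{document}
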